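# Posterior Coresets of Optimal Size for Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling for reinforcement learning conditions on all $T$ observed transitions. For smooth non-Gaussian dynamics with horizon $H$, Chakraborty et al. (2022) state that a coreset of about $T^{(1+\alpha)/2}$ transitions gives Bayes regret of order $H^{1+\alpha/2}T^{1-\alpha/2}$. Their trade-off saves nothing at square-root regret. We give a one-pass weighted thinning method, valid for every prior, with three guarantees.

(i) For log-likelihoods that are $\beta$-Hölder in $d$ variables, it has regret of order $\sqrt H\,T^{1-\alpha/2}$, times a complexity factor of the model class, with $O(T^{\alpha\min\{1,\,2d/(d+2\beta)\}})$ stored transitions.

(ii) For analytic log-likelihoods, it has regret $\tilde O(\sqrt{HT})$ with $O(\log^d T)$ stored transitions.

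(iii) For Gaussian mixtures with bounded analytic means and any number of components, it has the same regret with $O(\log^{2d}T)$ stored transitions.

We prove that the exponent in (i) and the size in (ii) are optimal among all methods that sample from a coreset posterior.

## 1 Introduction

Posterior sampling for reinforcement learning (PSRL) draws a model from the posterior before each episode and follows that model's optimal policy (Osband, Russo, and Van Roy 2013). Outside conjugate families, evaluating the posterior takes a pass over the whole history. Two quantities therefore matter: the regret, and the number of transitions that represent the posterior.

Regret has been studied extensively. Osband and Van Roy (2014) bound it by eluder and covering dimensions. Fan and Ming (2021) obtain $\tilde O(dH^{3/2}\sqrt T)$ for linear Gaussian dynamics. Flynn et al. (2026) obtain $\tilde O(H\sqrt{\gamma_TT})$ for Gaussian process priors with information gain $\gamma_T$. Goo and Hong (2026) show leading-order minimax optimality for tabular and linear-mixture models. For general classes, Wang et al. (2024) obtain nearly horizon-free bounds by optimistic maximum likelihood. All of these results use the full data.

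Less is known about representation size. Sparse dictionaries with regret guarantees exist for Gaussian process bandits (Calandriello et al. 2019; Bedi et al. 2020). Bayesian coresets (Huggins, Campbell, and Broderick 2016) handle general likelihoods, and Campbell (2024) gives lower bounds and, under an alignment condition, polylogarithmic upper bounds on their size. Those results concern inference from a fixed data set. They do not yield regret bounds, since a small constant inference error can cause linear regret (Phan, Abbasi-Yadkori, and Domke 2019). The closest work is KSRL (Chakraborty et al. 2022), which thins the history by kernelized Stein discrepancy. Its guarantee always needs more than $\sqrt T$ transitions, and needs order $T$ for square-root regret. This leaves a question:

*How many transitions must a posterior retain to achieve a given Bayes regret under smooth dynamics?*

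We answer it with matching upper and lower bounds (Table 1). Our contributions are to:

▷ give a one-pass thinning method whose log-likelihood error has bounded exponential moments on adaptively collected data;

▷ prove a trade-off that, at every regret exponent, has a smaller horizon factor than KSRL and a coreset that is polynomially smaller whenever $\alpha<1$ or $\beta>d/2$;

▷ show that for analytic models and Gaussian mixtures, a polylogarithmic coreset reproduces the entire run of exact PSRL with high probability;

▷ prove matching lower bounds, which show that smoothness helps only when $\beta>d/2$, and only if the coreset is weighted.

| Setting | Reference | Regret | Transitions used |
|---|---|---|---|
| Linear Gaussian | Fan and Ming (2021) | $\tilde O(dH^{3/2}\sqrt T)$ | $T$ |
| Gaussian process | Flynn et al. (2026) | $\tilde O(H\sqrt{\gamma_TT})$ | $T$ |
| General, optimistic | Wang et al. (2024) | $\tilde O(\sqrt{d_Ed_KHT})$ | $T$ |
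| Smooth | KSRL, as stated | $O(dH^{1+\alpha/2}T^{1-\alpha/2})$ | $\tilde\Omega(T^{(1+\alpha)/2})$ |
| $\beta$-Hölder | **This work** | $\tilde O(\sqrt{d_Ed_KH}\,T^{1-\alpha/2})$ | $O(T^{\alpha\min\{1,2d/(d+2\beta)\}})$, optimal |
| Analytic | **This work** | $\tilde O(\sqrt{HT})$ | $O(\log^dT)$, optimal |
| Gaussian mixtures | **This work** | $\tilde O(\sqrt{HT})$ | $O(\log^{2d}T)$ |

*Table 1: Leading regret terms for rewards of unit size, with $\alpha\in(0,1]$. Here $d_E$ is an eluder dimension and $d_K$ a log covering number. Each row uses its own paper's definitions.*

## 2 Problem Formulation

An agent plays $K$ episodes of length $H$, with $T=KH\ge4$. Each episode starts from a known distribution $\rho$. Write $x=(s,a)$ for a state-action pair, $y=(r,s')$ for its outcome, and $z=(x,y)$ for the transition.

A model $\theta\in\Theta$ draws $y$ from $p_\theta(x,y)P_0(dy\mid x)$, where $P_0$ is a known reference kernel. We assume $\mathbb E_\theta[r^2\mid x]\le R^2$. Let $V_\theta^\mu$ be the expected return of policy $\mu$ in model $\theta$, so $|V_\theta^\mu|\le HR$. Let $\mu_\theta$ be an optimal policy for $\theta$. All spaces are standard Borel, and $p$ and $\theta\mapsto\mu_\theta$ are measurable.

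The true model $\theta^*$ has an arbitrary prior $\phi$. An agent that plays $\mu^k$ in episode $k$ has Bayes regret
$$\mathrm{BR}_T=\mathbb E\sum_{k=1}^K\big(V_{\theta^*}^{\mu_{\theta^*}}-V_{\theta^*}^{\mu^k}\big).$$

A *dictionary* $\mathcal D=\{(z_i,w_i)\}$ is a list of transitions with nonnegative weights. Its coreset posterior is
$$\phi_{\mathcal D}(d\theta)\propto\phi(d\theta)\prod_ip_\theta(z_i)^{w_i}.\tag{1}$$
We use $\phi$ if (1) cannot be normalized. A *coreset sampler of size $m$* chooses, before each episode, a dictionary of at most $m$ past transitions. It then draws $\theta\sim\phi_{\mathcal D}$ and plays $\mu_\theta$. As in earlier analyses, sampling and planning are exact.

**Smooth Models.** We consider three classes. In statements about them, constants and powers of logarithms may depend on $d,\beta,L,\tau$, but never on the prior.

- **(H) Hölder.** $P_0$ is a probability kernel, and a known map sends $z$ to a *particle* $h=\psi(z)\in[0,1]^d$. We have $\log p_\theta=f_\theta\circ\psi$ with $\|f_\theta\|_{C^\beta}\le L$. On bounded Euclidean spaces, $\psi$ can simply rescale $z$.
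- **(A) Analytic.** As in (H), but $f_\theta$ is holomorphic and bounded by $L$ within sup-norm distance $\tau$ of $[0,1]^d$ in $\mathbb C^d$.
- **(G) Gaussian mixtures.** Here $z\in\mathbb R^d$, $P_0$ is Lebesgue measure, and actions and initial states have norm at most $L$. Each model is a finite mixture
$$p_\theta(x,y)=\sum_jc_je^{\omega_j(x)}\mathcal N(y;g_j(x),\Sigma_j)$$
with any number of components and $L^{-1}I\preceq\Sigma_j\preceq LI$. The mixing weights are positive and sum to one for real $x$. The real functions $\omega_j,g_j$ extend holomorphically to $\{\|\operatorname{Im}x\|_\infty<\tau\}$ and are bounded there by $L$.

Fix a set $\mathcal Z_0$ of transitions that an episode leaves with probability at most $T^{-4}$, under every model and policy. Let $\mathcal X_0$ be its projection onto state-action pairs. In (G), $\mathcal Z_0$ is a box of side $O(\sqrt{\log T})$. In (H) and (A), it is the whole space.

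**Complexity of the Model Class.** The squared Hellinger distance at $x$ is
$$D_x(\theta,\theta')=\tfrac12\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\,P_0(dy\mid x).$$
A *confidence rule* measurably maps the first $j-1$ episodes to a set $C_j\subseteq\Theta$. It must satisfy $\mathbb P_\theta(\theta\notin C_j)\le3T^{-2}$ for all $\theta$, all $j\le K$, and all adaptive choices of policies.

An *estimation cost* $\Lambda(n)\ge1$ is a number such that some confidence rule satisfies
$$\sum_{j=1}^{\lfloor n/H\rfloor}\ \sup_{\theta,\theta'\in C_j}\min\Big\{1,\sum_{i=1}^HD_{x_{j,i}}(\theta,\theta')\Big\}\le\Lambda(n)\tag{2}$$
for all data in $\mathcal Z_0$. An empty supremum is zero. Confidence rules appear only in the analysis.

Two standard quantities control $\Lambda$. For a class $\mathcal F$ of functions $\mathcal X_0\to[0,1]$, let $\dim\mathcal F$ be the largest $l\le T$ for which there are $u\ge1/T$, points $x_i$, and functions $f_i\in\mathcal F$ with
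$$\sum_{j<i}f_i(x_j)\le u<f_i(x_i)\qquad(i\le l).$$
This is an eluder dimension (Russo and Van Roy 2013). Put $d_E=\dim\{x\mapsto D_x(\theta,\theta')\}$. Let $d_K$ be the log size of a smallest $\Theta_0\subseteq\Theta$ such that each $\theta$ has some $\bar\theta\in\Theta_0$ with $\sup_{x\in\mathcal X_0}D_x(\theta,\bar\theta)\le T^{-6}$. We replace $\dim\mathcal F$ or $d_K$ by one if it is smaller than one.

**Limitations of KSRL.** The usual PSRL analysis uses the fact that the sampled and true models have the same conditional law. Chakraborty et al. (2022) apply this identity to a thinned posterior, for which it need not hold. We therefore prove a substitute and use none of their lemmas. Their dictionary also has unit weights. Theorem 5.1 shows that unit weights prevent any worst-case gain from smoothness.

## 3 Proposed Approach

### 3.1 Posterior Coreset Construction via Balanced Thinning

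Given a budget $m\ge3$, put $q=\lfloor m/3\rfloor$. Choose functions $b=(b_1,\dots,b_q)$ on $\mathcal Z_0$ whose span contains the constants. We say that $b$ has *accuracy* $\delta\in[0,\infty]$ if every $\log p_\theta$ is uniformly within $\delta$ of some member of this span on $\mathcal Z_0$. For our three classes, $b$ consists of monomials on the cells of a grid and does not depend on the prior.

The dictionary will represent $n$ transitions, where $n$ is a positive integer with
$$n\le\min\Big\{T,\ \max\Big\{3q,\ \frac{\sqrt q}{64\,\delta}\Big\}\Big\}.\tag{3}$$

> **Algorithm 1: Posterior sampling with balanced thinning**
>
> 1. Set $\mathcal D=\emptyset$ and $J=\lfloor n/H\rfloor$. If $J=0$, always sample from the prior. Otherwise split the episodes into $J$ nonempty consecutive blocks of length at most $\lceil K/J\rceil$.
> 2. At the start of each episode, draw $\theta\sim\phi_{\mathcal D}$. Play $\mu_\theta$ throughout the episode.
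> 3. The last episode of each block is *admitted*: pass each of its transitions in $\mathcal Z_0$ to Algorithm 2 as it arrives. Discard all other transitions.

**Balanced Thinning.** Set the weight cap $W=n/q$, and call a point *free* if $0<w_i<W$. The free weights follow a random walk that preserves $\sum_iw_ib(z_i)$.

> **Algorithm 2: Inserting a transition $z$**
>
> 1. Add $(z,1)$ to $\mathcal D$. Return if $n\le3q$ or fewer than $2q$ points are free.
> 2. Let $F$ index the $2q$ free points. Find orthonormal $u_1,\dots,u_q\in\mathbb R^F$ with $\sum_{i\in F}u_l(i)b(z_i)=0$ for every $l$.
> 3. Repeat until a weight in $F$ reaches $0$ or $W$:
>    - Let $\gamma$ be the largest number in $(0,W]$ such that $w_F\pm\gamma u_l\in[0,W]^F$ for all $l$.
>    - Choose $l$ and a sign uniformly at random, and add $\pm\gamma u_l$ to $w_F$.
> 4. Delete the points of weight zero.

Step 2 is possible because it imposes $q$ linear constraints in dimension $2q$. Preserving the moments of $b$ limits the log-likelihood error to order $n\delta$. Randomizing the direction reduces it to order $n\delta/\sqrt q$, which the optimal exponent requires.

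The routine combines the cube method of balanced sampling (Deville and Tillé 2004; Chauvet and Tillé 2006) with isotropic rounding walks (Lovett and Meka 2015; Bansal 2019). Related ideas include recombination (Litterer and Lyons 2012), polynomial approximate sufficient statistics (Huggins, Adams, and Broderick 2017), and sub-Gaussian thinning (Carrell et al. 2025). The gain of $\sqrt q$ from randomization is classical in quadrature (Bakhvalov 1959).

## 4 Bayesian Regret Analysis

Let $G(\theta,\theta')=|V_\theta^{\mu_{\theta'}}-V_{\theta'}^{\mu_{\theta'}}|$. Since $\mu_\theta$ is optimal for $\theta$, an episode with sampled model $\theta$ has regret
$$V_{\theta^*}^{\mu_{\theta^*}}-V_{\theta^*}^{\mu_\theta}\le G(\theta,\theta^*)+G(\theta^*,\theta).\tag{4}$$
The second term is the model error under the policy that is played. We relate it to Hellinger distance.

**Lemma 4.1 (Value Error).** *For all $\theta,\theta'$ and $\mu$,*
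$$|V_\theta^\mu-V_{\theta'}^\mu|^2\le176\,H^2R^2\,\mathbb E_\theta^\mu\min\Big\{1,\sum_{i=1}^HD_{x_i}(\theta,\theta')\Big\}.$$

This is a truncated form of Hellinger subadditivity (Jayram 2009; Foster et al. 2021), proved in Appendix B.

The first term of (4) involves a policy that is not played. To control it, we need the thinning error to be small in both directions. Define
$$\xi(\theta)=\sum_i(w_i-1)\log p_\theta(z_i),$$
where the sum runs over all inserted transitions and deleted ones have weight zero. Set $\xi=0$ if $n\le3q$.

**Lemma 4.2 (Thinning Error).** *Assume (3), and give Algorithm 2 at most $n$ adaptively generated transitions in $\mathcal Z_0$. It stores at most $m$ points and uses $O(nq^3)$ arithmetic operations in expectation. For every fixed $\theta$, at the end of each admitted episode,*
$$\mathbb E\,e^{\pm4\xi(\theta)}\le2\qquad\text{and}\qquad|\xi(\theta)|\le2n\delta.$$

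The proof is in Appendix C. We apply the moment bound only at $\theta^*$, so the coreset size involves no union bound over models. The next lemma, proved in Appendix D, evaluates $\delta$ and $\Lambda$.

**Lemma 4.3 (Accuracy and Estimation Cost).** *The following values can be achieved.*

*(a) For any class, $\Lambda(n)=O(d_E(d_K+\log T)\log T)$.*

*(b) In (H), $\delta=O(q^{-\beta/d})$ and $\Lambda(n)=O(n^{d/(2\beta+d)}\log^3T)$.*

*(c) Accuracy $\delta\le T^{-4}$ holds with $q=O(\log^dT)$ in (A), and with $q=O(\log^{2d}T)$ in (G). In both classes, $\Lambda(T)$ is polylogarithmic in $T$.*

We now state the main result. Put
$$\kappa=\max\Big\{1,\ \frac12+\frac\beta d\Big\}.$$

**Theorem 4.4 (Regret and Coreset Size Trade-off).** *For every prior and every $n$ satisfying (3), Algorithm 1 stores at most $m$ transitions and has*
$$\mathrm{BR}_T\le204\,RT\sqrt{H\Lambda(n)/n}.\tag{5}$$

*(i) For every $\alpha\in(0,1]$, it achieves*
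$$\mathrm{BR}_T=\tilde O\big(R\sqrt{d_Ed_KH}\;T^{1-\alpha/2}\big)$$
*with $m=O(T^\alpha)$ for any class, and with $m=O(T^{\alpha/\kappa})$ in (H). In (H), the same run also has $\mathrm{BR}_T=\tilde O(R\sqrt H\,T^{1-\alpha\beta/(2\beta+d)})$, whatever $d_E$ and $d_K$ are.*

*(ii) It achieves $\mathrm{BR}_T=\tilde O(R\sqrt{HT})$ with $m=O(\log^dT)$ in (A), and with $m=O(\log^{2d}T)$ in (G). At these sizes it can be coupled to exact PSRL so that all sampled models and trajectories agree with probability at least $1-5T^{-2}$. The two Bayes regrets differ by at most $10R/T$.*

The proof is in Appendix E. It exchanges the roles of the true and sampled models in the first term of (4), and Lemma 4.2 shows that the exchange costs a constant factor.

**Remark 1 (Dependence on Dimension).** Our factor $\sqrt\Lambda$ takes the place of the factor $d$ stated for KSRL, and it can be larger. Some such factor is necessary. Class (H) contains Hölder continuum-armed bandits, whose minimax regret is polynomially larger than $\sqrt T$ (Kleinberg 2004; Liu, Wang, and Singh 2021). At $\alpha=1$, our bound has the same form as the worst-case full-data bound of Wang et al. (2024). By part (ii), any sharper Bayes regret bound for exact PSRL in (A) or (G) also transfers to the coreset.

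**Remark 2 (Trade-off between Regret and Coreset Size).** The size $T^\alpha$ comes from subsampling episodes alone. Every further reduction comes from balanced thinning. Table 2 gives examples.

| $\alpha$ | KSRL regret | KSRL size | Our regret | Size, $\beta\le d/2$ | Size, $\beta=3d/2$ | Size, analytic |
|---|---|---|---|---|---|---|
| $1/2$ | $H^{5/4}T^{3/4}$ | $T^{3/4}$ | $H^{1/2}T^{3/4}$ | $T^{1/2}$ | $T^{1/4}$ | $\log^dT$ |
| $1$ | $H^{3/2}T^{1/2}$ | $T$ | $H^{1/2}T^{1/2}$ | $T$ | $T^{1/2}$ | $\log^dT$ |

*Table 2: Orders in $H$ and $T$, omitting complexity factors in the regret.*

## 5 Optimality of the Trade-off

The next theorem applies even to samplers that keep the whole history and rebuild their dictionary before every episode.

**Theorem 5.1 (Lower Bound).** *Fix the parameters of class (H) or (A). There are $c,C>0$ with the following property. For all $H\ge2$, $T=KH$ and $3\le m\le T$, there is an instance of the class with $O(m)$ models and $d_E=1$ on which every coreset sampler of size $m$ has*
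$$\mathrm{BR}_T\ge c\,RT\min\{1,\sqrt{H/n_*}\},\qquad
n_*=\begin{cases}\min\{T,\ m^\kappa\}&\text{in (H)},\\ \min\{T,\ e^{Cm^{1/d}}\}&\text{in (A)}.\end{cases}$$
*For samplers restricted to unit weights, the statement holds in both classes with $n_*=m$.*

The proof is in Appendix F. These instances have $\Lambda=O(\log^2T)$ by Lemma 4.3(a). Among Hölder instances with polylogarithmic estimation cost, the optimal worst-case regret of a size-$m$ sampler is therefore
$$\tilde\Theta\Big(R\min\big\{T,\ \sqrt{HT}+T\sqrt H\,m^{-\kappa/2}\big\}\Big).$$
This is tight jointly in $T$, $H$ and $m$.

For analytic models and fixed $H$, regret $O(T^{1-\varepsilon})$ for any fixed $\varepsilon>0$ already requires $m=\Omega(\log^dT)$. With unit weights, regret $O(\sqrt{HT})$ requires $m=\Omega(T)$.

## 6 Conclusions

We determined the coreset size that posterior sampling needs under Hölder and analytic log-likelihoods, and attained it in one pass. The lower bound concerns posteriors of the form (1). Its particle is a $d$-dimensional block of the next state, so it does not exclude better exponents when some coordinates of the particle are the current state or action. We have no matching lower bound for class (G). The results are theoretical, and we report no experiments.

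# Appendix

## A Background

We use two standard eluder arguments (Russo and Van Roy 2013) and include their proofs.

**Lemma A.1.** *Suppose a sequence of at most $T$ pairs $(x_t,f_t)\in\mathcal X_0\times\mathcal F$ satisfies $\sum_{j<t}f_t(x_j)\le\Gamma$ for all $t$, where $\Gamma\ge1$. Then $\sum_tf_t(x_t)\le3\Gamma\dim\mathcal F\,\log T$.*

*Proof.* Fix $u\ge1/T$ and prepare $\lfloor\Gamma/u\rfloor+1$ empty lists. Process the indices with $f_t(x_t)>u$ in order. Append each $t$ to a list over which $f_t$ sums to at most $u$. Such a list exists because the total over all lists is at most $\Gamma$.

Each list has length at most $\dim\mathcal F$, so at most $(\Gamma/u+1)\dim\mathcal F$ indices have $f_t(x_t)>u$. Integrate over $u\in[1/T,1]$. The levels below $1/T$ contribute at most one. ∎

**Lemma A.2.** *Let $l\le T$, $U\ge1$ and $u\ge1/T$. Let $M_1,\dots,M_l$ be positive semidefinite $q\times q$ matrices with trace at most $U^2$. Suppose vectors with $\|v_i\|\le2U$ satisfy*
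$$\sum_{j<i}v_i^\top M_jv_i\le5u,\qquad v_i^\top M_iv_i\ge u.$$
*Then $l=O(q\log(UT))$.*

*Proof.* Put $B_i=(4U^2T)^{-1}I+\sum_{j<i}M_j$. Then $v_i^\top B_iv_i\le6u$, so the matrix $B_i^{-1/2}B_{i+1}B_i^{-1/2}\succeq I$ has an eigenvalue of at least $7/6$. Hence
$$(7/6)^l\le\det B_{l+1}/\det B_1\le(1+4U^4T^2)^q.\qquad∎$$

## B Proof of Lemma 4.1

Work under $\theta$ and $\mu$. Write $D_i=D_{x_i}(\theta,\theta')$ and
$$A_i=\sum_{j\le i}D_j,\qquad S_i=\prod_{j\le i}\sqrt{p_{\theta'}(z_j)/p_\theta(z_j)},\qquad a=\mathbb E\min\{1,A_H\}.$$
Given the past and $x_i$, the mean of $S_i$ is $S_{i-1}(1-D_i)$. The process $S_i^2$ is a supermartingale. The squared Hellinger distance between the two trajectory laws is $1-\mathbb ES_H$.

Let $I$ be the first $i$ with $S_i\ge2$ or $A_i\ge1$, and let $I=H$ if there is none. Since $A_I\le2\min\{1,A_H\}$,
$$\varepsilon:=1-\mathbb ES_I=\mathbb E\sum_{i\le I}S_{i-1}D_i\le4a.$$
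Also $\mathbb E(S_I-1)^2\le2\varepsilon$, because $\mathbb ES_I^2\le1$.

If $S_I\ge2$, then $S_I\le2(S_I-1)^2$. If $I<H$ and $S_I<2$, then $A_H\ge1$. Thus $\mathbb E[S_I;I<H]\le4\varepsilon+2a$, and
$$1-\mathbb ES_H\le1-\mathbb E[S_I;I=H]\le5\varepsilon+2a\le22a.$$

By Minkowski's inequality, the return has $L^2$ norm at most $HR$ under both laws. Factor the difference of the trajectory densities as $(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$. Cauchy–Schwarz then gives $|V_\theta^\mu-V_{\theta'}^\mu|\le2HR\sqrt{44a}$. ∎

## C Proof of Lemma 4.2

The case $n\le3q$ is immediate. Otherwise $W>3$ and $\delta\le\sqrt q/(64n)$.

**Size.** The span of $b$ contains the constants, so moves preserve the total weight, which is at most $n$. At most $n/W=q$ points have weight $W$, and at most $2q$ are free. The size is thus at most $3q\le m$. Moreover,
$$\Phi:=\sum_iw_i^2\le nW.$$

**Termination.** A move raises $\Phi$ by $\gamma^2$ in conditional expectation, and an insertion raises it by one. So the expected number of moves with $\gamma=W$ is at most $nW/W^2=q$.

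If $\gamma<W$, then by maximality one of the $2q$ possible moves reaches the boundary and ends the loop. There are at most $n$ loops, so the expected number of moves with $\gamma<W$ is at most $2qn$. Each move costs $O(q^2)$ operations, and Step 2 costs $O(q^3)$.

**Deterministic error.** Write $\log p_\theta(z_i)=\langle c,b(z_i)\rangle+e_i$ with $|e_i|\le\delta$. We always have $\sum_i(w_i-1)b(z_i)=0$. Hence $\xi(\theta)=\sum_i(w_i-1)e_i$, and $|\xi(\theta)|\le2n\delta$.

**Exponential moments.** Fix $t\in\{-4,4\}$ and put $\lambda=1/(32nW)=q/(32n^2)$. We show that $\exp(t\xi(\theta)-\lambda\Phi)$ is a supermartingale.

An insertion leaves $\xi$ unchanged and increases $\Phi$, whichever transition is inserted. A move $v=\pm\gamma u_l$ changes the exponent by
$$\langle v,g\rangle-\lambda\gamma^2,\qquad g=te_F-2\lambda w_F.$$
Here
$$\|g\|_\infty\le4\delta+\frac1{16n}\le\frac{\sqrt q}{8n}.$$
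It follows that $\|g\|_2^2/q\le2\|g\|_\infty^2\le\lambda$ and $\gamma\|g\|_2\le W\sqrt{2q}\,\|g\|_\infty<1$. Using $\cosh s\le1+s^2$ for $|s|\le1$, and then Bessel's inequality,
$$\mathbb E[e^{\langle v,g\rangle}\mid\text{past}]=\frac1q\sum_{l=1}^q\cosh(\gamma\langle u_l,g\rangle)\le1+\frac{\gamma^2\|g\|_2^2}{q}\le e^{\lambda\gamma^2}.$$

The process is therefore a nonnegative supermartingale starting at one. Optional stopping and $\lambda\Phi\le1/32$ give $\mathbb Ee^{t\xi(\theta)}\le e^{1/32}<2$. ∎

## D Proof of Lemma 4.3

To bound (2), fix data in $\mathcal Z_0$ and pairs $\theta_j,\theta_j'\in C_j$, skipping any episode with $C_j$ empty. Call step $(j,i)$ *early* if $\sum_{i'<i}D_{x_{j,i'}}(\theta_j,\theta_j')\le1$. In each episode, the sum of $D_{x_{j,i}}(\theta_j,\theta_j')$ over early steps is at least the truncated sum in (2). It therefore suffices to bound the total over early steps.

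### Part (a)

We use the usual maximum-likelihood confidence sets, as in Wang et al. (2024). Let $\hat\theta$ maximize the likelihood of the first $j-1$ episodes over $\Theta_0$. With sums taken over those episodes, define
$$C_j=\Big\{\theta:\sum_tD_{x_t}(\hat\theta,\theta)\le\Gamma_0\Big\},\qquad\Gamma_0=2d_K+4\log T+2.$$
Set $C_j=\Theta$ if the data have left $\mathcal Z_0$.

Suppose first that the data come from $\bar\theta\in\Theta_0$. For each $\theta'\in\Theta_0$, the product
$$\prod_t\sqrt{p_{\theta'}(z_t)/p_{\bar\theta}(z_t)}\;e^{D_{x_t}(\theta',\bar\theta)}$$
is a supermartingale, because $(1-D)e^D\le1$. Markov's inequality, a union bound, and the definition of $\hat\theta$ give
$$\sum_tD_{x_t}(\hat\theta,\bar\theta)\le d_K+2\log T$$
except with probability $T^{-2}$.

For general $\theta$, take its net point $\bar\theta$. On $\mathcal X_0$, their kernels differ by at most $\sqrt2\,T^{-3}$ in total variation. Coupling the two runs until they leave $\mathcal Z_0$ adds at most $\sqrt2\,T^{-2}$ to the failure probability. The triangle inequality for $\sqrt{D_x}$ then gives $\mathbb P_\theta(\theta\notin C_j)\le3T^{-2}$.

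Any two members of $C_j$ have total squared distance at most $4\Gamma_0$ on earlier episodes. Lemma A.1, applied to the early steps with $\Gamma=4\Gamma_0+1$, proves (a).

### Part (b)

Divide the cube into $N^d$ equal cells. Taylor polynomials of degree $\lceil\beta\rceil-1$ approximate $f_\theta$ on each cell to within $O(N^{-\beta})$. This uses $O(N^d)$ functions, so $\delta=O(q^{-\beta/d})$. For bounded $q$, the constant function suffices.

For the cost, take $N=\lceil n^{1/(2\beta+d)}\rceil$. Let $\nu_x$ be the law of the particle under $P_0(\cdot\mid x)$. For a pair of models put $u=e^{f_\theta}-e^{f_{\theta'}}$. This function has bounded Hölder norm. Since both densities lie in $[e^{-L},e^L]$, we have $D_x(\theta,\theta')\asymp\nu_x(u^2)$.

On each cell $Q$, round the Taylor coefficients of $u$ to multiples of $N^{-\beta}$. This gives a polynomial $g_Q$, set to zero outside $Q$, with $|g_Q-u|\le\epsilon=O(N^{-\beta})$ on $Q$. The family $\mathcal G$ of all such functions is uniformly bounded, and $\log|\mathcal G|=O(\log T)$.

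Choose a constant $0<\lambda\le e^{-L}/8$ with $\lambda|g|\le1$ for all $g\in\mathcal G$. Let $C_j$ consist of those $\theta$ that satisfy, for every $g\in\mathcal G$,
$$\Big|\sum_t\big(g(h_t)-\nu_{x_t}(ge^{f_\theta})\big)\Big|\le\lambda e^L\sum_t\nu_{x_t}(g^2)+\frac{\log(2|\mathcal G|T^2)}\lambda.$$
The sums run over earlier episodes. The inequality $e^s\le1+s+s^2$ on $[-1,1]$ gives an exponential supermartingale for each $g$ and each sign. A union bound shows that this rule fails with probability at most $T^{-2}$.

Let $n_Q$ be the sum of $\nu_{x_t}(Q)$ over all steps in (2), so $\sum_Qn_Q\le n$. For two models in $C_j$, subtracting their constraints gives
$$\sum_t\nu_{x_t}(g_Qu)\le\tfrac14\sum_t\nu_{x_t}(g_Q^2)+O(\log T).$$
Since $g_Qu\ge(g_Q^2-\epsilon^2\mathbf 1_Q)/2$, we obtain
$$\sum_t\nu_{x_t}(g_Q^2)=O(\log T+\epsilon^2n_Q).$$
The steps preceding an early step in its own episode add only $O(1+\epsilon^2n_Q)$, because $g_Q^2\le2u^2+2\epsilon^2\mathbf 1_Q$.

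For fixed $Q$, the function $x\mapsto\nu_x(g_Q^2)$ is a bounded quadratic form in $O(1)$ bounded coefficients. After rescaling to $[0,1]$, these functions have dimension $O(\log T)$ by Lemma A.2. By Lemma A.1, their sum over early steps is $O((\log T+\epsilon^2n_Q)\log^2T)$.

Finally, $D_x=O(\sum_Q\nu_x(g_Q^2)+\epsilon^2)$. Summing over cells gives
$$\Lambda(n)=O\big((N^d+n\epsilon^2)\log^3T\big)=O(n^{d/(2\beta+d)}\log^3T).$$

### Part (c)

**Local expansions.** Suppose $f$ is holomorphic on a polydisc of radius $\varrho$ around $z_0$, with $|f-f(z_0)|\le C$ there. Its Taylor polynomial of total degree $k$ has error at most $C2^{-k}$ within sup-norm distance $\varrho/2$ of $z_0$. This follows from Cauchy's estimate for $t\mapsto f(z_0+t(z-z_0))$ on $|t|<2$.

In (A), this applies to $f_\theta$ and $e^{f_\theta/2}$ with $\varrho=\tau$. A constant number of cells and degree $O(\log T)$ give any fixed inverse-polynomial accuracy, with $q=O(\log^dT)$.

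In (G), choose $B=C\sqrt{\log T}\ge L$ so that $\mathbb P_\theta(\|y\|_\infty>B\mid x)\le T^{-10}$ for all $\theta$ and $x$. Let $\mathcal Z_0$ be the set of transitions in $[-B,B]^d$. Let $z$ lie in this box, and let $\zeta\in\mathbb C^d$ satisfy $\|\zeta\|_\infty<\varrho=c/B$.

Cauchy's estimate bounds the derivatives of $\omega_j$ and $g_j$. So the logarithm of each mixture summand changes by $O(B\varrho)$ between $z$ and $z+\zeta$, which is at most $1/2$ for small $c$. The ratio $p_\theta(z+\zeta)/p_\theta(z)$ is a convex combination of the summands' ratios. Hence
$$\big|p_\theta(z+\zeta)/p_\theta(z)-1\big|\le e^{1/2}-1<2/3.$$
Thus $\log p_\theta$ and $\sqrt{p_\theta}$ extend holomorphically to the polydisc. The first stays within $\log3$ of its value at $z$. The second is bounded, because $\Sigma_j\succeq L^{-1}I$.

We use $O((B/\varrho)^d)=O(\log^dT)$ cells and degree $O(\log T)$, so $q=O(\log^{2d}T)$.

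**Estimation cost.** In both classes, the expansions of $\sqrt{p_\theta}$ give coefficient vectors $c_\theta$ with
$$\big\|\sqrt{p_\theta(x,\cdot)}-\langle c_\theta,b(x,\cdot)\rangle\big\|_{L^2(P_0(\cdot\mid x))}\le T^{-3}/4\qquad(x\in\mathcal X_0).$$
In (G) we extend $b$ by zero outside the box, which contributes at most $T^{-5}$ to this norm.

Scale the local variables by $\varrho$, so that Cauchy's estimate bounds every coefficient by a constant. Put $M(x)=\int bb^\top P_0(dy\mid x)$. Then $\|c_\theta\|\le U$ and $\operatorname{tr}M(x)\le U^2$ for a polylogarithmic $U\ge1$, and
$$\Big|\sqrt{2D_x(\theta,\theta')}-\|c_\theta-c_{\theta'}\|_{M(x)}\Big|\le T^{-3}/2.\tag{6}$$

By (6), a net of $\{c_\theta\}$ at radius $T^{-3}/(2U)$ shows that $d_K=O(q\log T)$. Also by (6), every sequence in the definition of $d_E$ satisfies the hypotheses of Lemma A.2, with $v_i$ the difference of the coefficient vectors. So $d_E=O(q\log T)$. Part (a) now gives $\Lambda(T)=O(q^2\log^3T)$. ∎

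## E Proof of Theorem 4.4

The size bound is in Lemma 4.2. If $n<H$, then (5) follows from $\mathrm{BR}_T\le2RT$. Assume $n\ge H$.

Let $\theta_j$ be the model sampled in admitted episode $j$, and let $\Delta_j$ be that episode's regret. All episodes of a block sample from the same dictionary, so
$$\mathrm{BR}_T\le\frac{2K}J\sum_{j=1}^J\mathbb E\Delta_j.\tag{7}$$

**Comparison with the exact posterior.** Let $\mathcal H_j$ contain the first $j-1$ admitted episodes, their sampled models, and the thinning randomness used so far. The agent's random choices depend on $\theta^*$ only through the observed data. Hence the law $\pi_j$ of $\theta^*$ given $\mathcal H_j$ is the ordinary posterior from those episodes.

Let $\xi_j$ be the thinning error at this time. Applying Lemma 4.2 conditionally on $\theta^*$ gives
$$\mathbb E\,\pi_j(e^{\pm4\xi_j})=\mathbb E\,e^{\pm4\xi_j(\theta^*)}\le2.$$

Let $\mathcal E_j$ be the event that the first $j-1$ admitted episodes lie in $\mathcal Z_0$. Then $\mathbb P(\mathcal E_{J+1}^c)\le T^{-3}$. On $\mathcal E_j$, the coreset posterior has density
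$$Y_j=e^{\xi_j}/\pi_j(e^{\xi_j})$$
with respect to $\pi_j$. Jensen's inequality gives
$$\pi_j(Y_j^2)\le\pi_j(Y_j^2)\,\pi_j(1/Y_j)=\frac{\pi_j(e^{2\xi_j})\,\pi_j(e^{-\xi_j})}{\pi_j(e^{\xi_j})}\le\pi_j(e^{2\xi_j})\,\pi_j(e^{-2\xi_j}).$$
By Cauchy–Schwarz and Jensen, the last expression has expectation at most two. Thus
$$\mathbb E\,\pi_j(Y_j^2)\le\mathbb E\big[\pi_j(Y_j^2)\,\pi_j(1/Y_j)\big]\le2.\tag{8}$$

**Exchanging the two models.** Given $\mathcal H_j$, on $\mathcal E_j$, the models $\theta^*$ and $\theta_j$ are independent with laws $\pi_j$ and $Y_j\pi_j$. Cauchy–Schwarz and (8) give
$$\begin{aligned}
\mathbb E[\mathbf 1_{\mathcal E_j}G(\theta_j,\theta^*)]
&=\mathbb E\,\mathbf 1_{\mathcal E_j}\iint G(\theta,\theta')\sqrt{Y_j(\theta')}\cdot\frac{Y_j(\theta)}{\sqrt{Y_j(\theta')}}\,\pi_j(d\theta)\pi_j(d\theta')\\
&\le\sqrt{2\,\mathbb E\,G(\theta^*,\theta_j)^2}.
\end{aligned}$$

Put $X_j=\min\{1,\sum_iD_{x_{j,i}}(\theta^*,\theta_j)\}$. Admitted episode $j$ is generated by $\theta^*$ and $\mu_{\theta_j}$. So (4) and Lemma 4.1 yield
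$$\mathbb E\Delta_j\le2HRT^{-3}+(1+\sqrt2)HR\sqrt{176\,\mathbb EX_j}.\tag{9}$$

**Summing over episodes.** Apply the confidence rule of (2) to the admitted episodes. We have $\mathbb E\,\pi_j(C_j^c)=\mathbb P(\theta^*\notin C_j)\le3T^{-2}$. By (8) and Cauchy–Schwarz,
$$\mathbb P(\mathcal E_j,\ \theta_j\notin C_j)\le\mathbb E\,\pi_j(Y_j\mathbf 1_{C_j^c})\le\sqrt6/T.$$
Therefore
$$\sum_j\mathbb EX_j\le\Lambda(n)+J\big(T^{-3}+3T^{-2}+\sqrt6/T\big)\le5\Lambda(n).$$
Summing (9) and using Cauchy–Schwarz gives $\sum_j\mathbb E\Delta_j\le72HR\sqrt{J\Lambda(n)}$. Since $J\ge n/(2H)$, inequality (7) proves (5).

**Part (i).** Take $n=\lceil T^\alpha\rceil$. Condition (3) holds for any class once $3q\ge n$. In (H), Lemma 4.3(b) shows that it also holds once $q^{1/2+\beta/d}\ge Cn$. Substitute the two bounds on $\Lambda$ from Lemma 4.3(a) and (b) into (5).

**Part (ii).** Take $n=T$ and $\delta\le T^{-4}$. These satisfy (3) because $T\ge4$. The regret bound follows from (5) and Lemma 4.3(c).

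Every episode is now admitted. Lemma 4.2 gives $Y_j\ge e^{-4T\delta}$, so on $\mathcal E_j$ the two posteriors differ by at most $4T^{-3}$ in total variation. Couple the draws of the two algorithms maximally, and use the same trajectory whenever they agree. The runs ever differ with probability at most $4KT^{-3}+T^{-3}\le5T^{-2}$. Each total regret lies in $[0,2RT]$, which gives the last claim. ∎

## F Proof of Theorem 5.1

We construct a null model and a family of alternatives that all favor a different action from the null. No set of $m$ weighted points can make the alternatives unlikely.

**Particle distributions.** Let $N=\lceil(2m)^{1/d}\rceil$. Draw $k',k''$ independently and uniformly from $\{1,\dots,N\}^d$, conditioned on $k=k'-k''\ne0$. Let $f(h)$ be $\cos(4\pi k\cdot h)$ or $\sin(4\pi k\cdot h)$ with equal probability. Let $\sigma,\sigma'$ be independent uniform signs.

With prior probability $1/2$ the model is *null*, and its particles are uniform on $[0,1]^d$. Otherwise its particles have density $1+u$, where
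$$u(h)=\sigma\epsilon\cos(2\pi h_1)+\sigma'\eta f(h),\qquad0\le\eta\le\epsilon\le1/4.$$
There are $O(N^d)=O(m)$ models.

Put $\bar\eta=N^{-\beta}$ in (H) and $\bar\eta=e^{-4\pi d\tau N}$ in (A). The norm that defines the class satisfies $\|u\|=O(\epsilon+\eta/\bar\eta)$, and it is submultiplicative up to a constant. By the power series of $\log(1+u)$, the models belong to the class whenever $\epsilon$ and $\eta/\bar\eta$ are below a small constant.

Let $\chi(h)=\operatorname{sign}\cos(2\pi h_1)$. Shifting $h_1$ by $1/2$ reverses $\chi$ and preserves $f$, so $\int\chi f=0$. Thus $\chi$ has mean zero under the null and mean $2\sigma\epsilon/\pi$ under an alternative.

**The MDP.** Let $\ell$ be the largest odd integer at most $H/2$, so $\ell\ge H/6$. Let $g(t)$ be the expected sign of a sum of $\ell$ independent signs of mean $t$. Differentiating in each mean gives
$$g'(t)=\ell\binom{\ell-1}{(\ell-1)/2}\Big(\frac{1-t^2}4\Big)^{(\ell-1)/2}.$$
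This is at least $c\sqrt\ell$ for $0\le t\le\ell^{-1/2}$. Hence
$$g_*:=g(2\epsilon/\pi)\ge c\min\{1,\epsilon\sqrt H\}.$$

The first action of an episode is a bet $a\in\{-1,0,1\}$, and later actions have no effect. Every step draws a fresh particle from the model's density. The state records the time, the bet, the latest particle, and the sum $S$ of $\chi$ over the first $\ell$ particles. The first $\ell$ rewards are zero. Each later reward is $Ra\operatorname{sign}S$ if $a\ne0$, and $Rg_*/2$ if $a=0$.

Let $P_0$ be the null kernel, and let $\psi$ return the new particle. The distance $D_x$ does not depend on $x$, so $d_E=1$.

The unique optimal bet is $0$ under the null and $\sigma$ under an alternative. Every wrong bet costs at least $HRg_*/4$. So if each episode's bet is wrong with probability at least $1/8$, then
$$\mathrm{BR}_T\ge cRT\min\{1,\epsilon\sqrt H\}.\tag{10}$$

**Posterior odds.** Take any dictionary of at most $m$ points, with total weight $\bar w$. If $\bar w=0$, the posterior odds of the alternatives against the null equal one. Otherwise let $\nu$ be the distribution with mass $\nu_i=w_i/\bar w$ at particle $h_i$.

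We use the Fejér-kernel positivity argument from the theory of power sums (Montgomery 1994). Before conditioning on $k\ne0$,
$$\mathbb E\Big|\sum_i\nu_ie^{4\pi\mathrm ik\cdot h_i}\Big|^2=\sum_{i,j}\nu_i\nu_j\big|\mathbb Ee^{4\pi\mathrm ik'\cdot(h_i-h_j)}\big|^2\ge\sum_i\nu_i^2\ge\frac1m.$$
The event $k=0$ contributes $N^{-d}\le1/(2m)$. Removing it and averaging over sine and cosine gives
$$\mathbb E_f\,\nu(f)^2\ge\frac1{4m}.$$

We have $\log(1+u)\ge u-u^2\ge u-4\epsilon^2$. Average over the two signs, and then apply Jensen's inequality to the convex increasing function $t\mapsto\cosh\sqrt t$. The posterior odds satisfy
$$\mathbb E\,e^{\bar w\,\nu(\log(1+u))}\ge e^{-4\bar w\epsilon^2}\,\mathbb E_f\cosh\big(\bar w\eta\,\nu(f)\big)\ge e^{-4\bar w\epsilon^2}\cosh\frac{\bar w\eta}{2\sqrt m}.\tag{11}$$

Suppose the right side is at least $1/2$ for every allowed dictionary. Then each episode samples an alternative with probability at least $1/3$, whatever the history. The null is true with probability $1/2$, so the bet is wrong with probability at least $1/6$, and (10) holds.

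**Choice of parameters.** Let $c_0\le1/16$ be a small enough constant. We use three choices.

1. *Arbitrary weights.* Take $\eta=c_0\min\{\bar\eta,m^{-1/2}\}$ and $\epsilon^2=\eta/(8\sqrt m)$. Then $\eta\le\epsilon\le\sqrt{c_0}$. Since $\eta/(2\sqrt m)=4\epsilon^2$, the right side of (11) is at least $1/2$ for every $\bar w$. Here $\epsilon^{-2}\asymp\max\{m,\sqrt m/\bar\eta\}$. This is $O(m^\kappa)$ in (H) and at most $e^{Cm^{1/d}}$ in (A).

2. *Any algorithm.* Take $\eta=0$ and $\epsilon^2=c_0/T$. The laws of the history under $\sigma=1$ and $\sigma=-1$ have Kullback–Leibler divergence $O(T\epsilon^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. In each episode, their probabilities of a wrong bet therefore sum to at least $1/2$. Each sign has prior mass $1/4$, so (10) holds.

3. *Unit weights.* Take $\eta=0$ and $\epsilon^2=c_0/m$. Since $\bar w\le m$, the right side of (11) is at least $e^{-4c_0}\ge1/2$.

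For weighted samplers, use the first choice when $n_*<T$ and the second when $n_*=T$. For unit weights, use the third. In each case $\epsilon^2\ge c/n_*$, and (10) proves the theorem. ∎
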